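# Short Proofs of Tractability and Universality for Polynomial Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov–Arnold networks with polynomial outer functions have two useful properties. Their moments reduce to one-dimensional integrals, and a fixed number of branches suffices for universal approximation. Toscano, Ranftl, Gao, Wang and Karniadakis proved the first property by induction over the computational graph and deduced the second from a superposition theorem of Laczkovich. We give short direct proofs of both. For every depth and every polynomial observable, the moment theorem follows from one finite Taylor expansion, which also gives the coefficients explicitly. For universality, we show that the distance $\delta$ from a continuous function of $D$ variables to the networks with $Q$ branches satisfies $\delta\le(2D/Q)\,\delta$. This argument uses no superposition theorem, Baire category, infinite series or linearization of the activation. It covers every $Q\ge 2D+1$, which includes the original range $Q>(2+\sqrt2)D$.

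## 1. Introduction

Kolmogorov–Arnold networks (KANs) [1] build multivariate functions from univariate functions and addition, following Kolmogorov's superposition theorem [2]. Toscano et al. [3] studied KANs whose outer functions are polynomials, which they call TOUCKANs. Their main theorem [3, Theorem 1] concerns independent inputs. It reduces the expectation of any polynomial of the network output, at any depth, to a finite algebraic combination of one-dimensional integrals. A companion result [3, Theorem 3] shows that two-block TOUCKANs with more than $(2+\sqrt2)D$ branches are dense in $C([0,1]^D)$, even when all coordinates share one inner network.

Both proofs construct more than their conclusions need. The first builds a sum–product expansion at every node, although only the output is integrated. The second starts from an exact representation of all bounded continuous functions on $\mathbb R^D$ by one universal family of inner functions [4], although only one function on a cube has to be approximated.

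This note removes both intermediate constructions. It makes two contributions:

1. We prove the moment theorem in full generality from a single Taylor expansion (Theorem 1, Appendix A). The resulting formula also yields the mean and variance recursions of [3].
2. We prove universality of the most restricted TOUCKAN class without assuming any superposition theorem (Theorem 2, Appendix B). The proof works for $Q\ge2D+1$, with the coordinate scalings fixed in advance at $\lambda_d=2^d$.

The original moment proof is already elementary, so the gain there is a shorter argument and an explicit formula. The larger simplification is in the universality proof.

## 2. From exact superposition to a contracting distance

In the form due to Lorentz [5] and Sprecher [6], Kolmogorov's theorem writes each $f\in C([0,1]^D)$ as

$$
f(\mathbf x)=\sum_{q=1}^{2D+1}g\Big(\sum_{d=1}^D\lambda_d\,\varphi_q(x_d)\Big), \tag{1}
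$$

where only $g$ depends on $f$. The simplest proofs we know are those of Hedberg [7] and Kahane [8]; see [9, 10] for modern expositions of the theorem. They have three stages.

- Inner functions shaped like staircases reduce the norm of a given residual by a fixed factor.
- Baire's theorem, applied over a countable dense set of targets, selects inner functions that do this for all residuals at once.
- An infinite series of corrections defines $g$.

Laczkovich [4] follows this plan on $\mathbb R^D$, with further estimates for the unbounded domain. To reach TOUCKANs, the proof in [3] then linearizes the inner $\tanh$ and rescales the outer function to compensate.

Approximate superpositions go back to Kůrková [11]. The direct constructions in [11, 12, 13] let the number of branches grow with the accuracy, as does the reduction to perceptrons in [14, Section 2]. They therefore do not give the theorem of [3], in which that number is fixed.

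We keep only the first classical stage. Its staircases, separated heights and counting argument belong to the proofs just cited, and our version is close to [4, Lemma 3.1]. What we add is a different ending. The staircases can be placed arbitrarily close to the inner functions of *any existing approximant*. Substituting them barely changes that approximant, and the correction can then be added to its outer functions without creating a new branch. Every approximant can thus be improved by a fixed factor within the same class, so the infimum of the errors is zero. The inner functions never have to converge, and they never have to serve a second target.

## 3. Method

### 3.1. The architectures

The first layer of a KAN computes

$$
\boldsymbol\xi(\mathbf x)=\sum_{d=1}^D\boldsymbol\phi_d(x_d)\in\mathbb R^Q,
\qquad \boldsymbol\phi_d=(\phi_{1,d},\dots,\phi_{Q,d}). \tag{2}
$$

The univariate functions $\phi_{q,d}$ are the *leaves*. We call the network a *polynomial KAN* if all subsequent activations are polynomials. Its depth, widths and degrees are arbitrary. Graphs that use a leaf before summing it are included: give that leaf its own component in (2), with zero leaves for the other coordinates.

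The universality theorem concerns the two-block networks

$$
F(\mathbf x)=\sum_{q=1}^Q\Phi_q\Big(\frac1D\sum_{d=1}^D\tanh\big(\lambda_{d,q}\,\psi_q(x_d)\big)\Big), \tag{3}
$$

where the $\Phi_q$ are polynomials and $\boldsymbol\psi=(\psi_1,\dots,\psi_Q)$ is a shared inner network. Such a network has *rank one* if $\lambda_{d,q}$ does not depend on $q$.

### 3.2. Exact moments via one Taylor expansion

Let the input density be $\rho(\mathbf x)=\prod_d\rho_d(x_d)$. For a multi-index $\alpha\in\mathbb N_0^Q$, define the leaf moment

$$
\mu_d^{(\alpha)}=\int\boldsymbol\phi_d(t)^\alpha\,\rho_d(t)\,\mathrm dt,
\qquad \boldsymbol\phi_d^{\,\alpha}=\prod_{q=1}^Q\phi_{q,d}^{\,\alpha_q}. \tag{4}
$$

We treat everything after the first layer, including the observable, as one polynomial $R$ in $Q$ variables. Theorem 1 expands $R$ once and integrates term by term. Its conclusion can be written as

$$
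\mathbb E[R(\boldsymbol\xi)]=\big(M_1(\partial)\cdots M_D(\partial)R\big)(0),
\qquad
M_d(\mathbf t)=\sum_{|\alpha|\le\deg R}\mu_d^{(\alpha)}\frac{\mathbf t^\alpha}{\alpha!}. \tag{5}
$$

This is the classical product rule for moment generating functions, in the formal version familiar from umbral calculus [15]. The termwise integration is the usual mechanism of sum–product networks [16] and is also the last step in [3].

Multiplying the factors in (5) one at a time gives a recursion for the partial sums $\mathbf S_j=\sum_{d\le j}\boldsymbol\phi_d(x_d)$:

$$
\mathbb E[\mathbf S_j^{\gamma}]=\sum_{\alpha\le\gamma}\binom{\gamma}{\alpha}\,
\mathbb E[\mathbf S_{j-1}^{\gamma-\alpha}]\,\mu_j^{(\alpha)} .
$$

Multi-indices $\gamma$ supported on one or two branches give the mean and cross-moment recursions of [3].

## 4. Results

Theorem 1 has the hypotheses of [3, Theorem 1] and gives its conclusion with explicit coefficients. It needs no induction hypothesis on the nodes, no repeated multinomial expansion and no separate treatment of the observable.

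Theorem 2 contains [3, Theorem 3]. Table 1 compares its proof with the original one, counting the work inside the cited superposition theorem. The middle column is the shortest route we know from earlier literature, which is to prove (1) as in [7, 8] and then apply the transfer argument of [3]. That route also reaches $2D+1$ branches, so our contribution is the proof rather than the count.

**Table 1.** Ingredients of three proofs of universality.

| Ingredient | [3] with [4] | [3] with [7, 8] | Appendix B |
|---|---|---|---|
| One staircase approximation step | yes | yes | yes |
| Density of polynomials and inner networks | yes | yes | yes |
| Baire category in a function space | yes | yes | no |
| Infinite series for the outer function | yes | yes | no |
| Linearization of $\tanh$ and outer rescaling | yes | yes | no |
| Tietze extension and estimates on $\mathbb R^D$ | yes | no | no |
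| Sufficient branch count | $Q>(2+\sqrt2)D$ | $Q>2D$ | $Q>2D$ |

## 5. Summary

The moments of a polynomial KAN are tractable because its output is a polynomial in a sum of independent vectors. TOUCKANs are universal because any approximant can absorb a correction without gaining branches. Each observation leads directly to a complete proof.

The universality argument gives no exact representation such as (1), and its inner functions depend on the target and the tolerance. The approximation theorem allows this dependence. Like the original proof, ours gives no bound on the outer degree or the size of the inner network.

## Appendix A. Moment propagation at arbitrary depth

### A.1. Polynomial representation

Let $F$ be a polynomial KAN and $h$ a polynomial. Sums and compositions of polynomials are polynomials, so

$$
h(F(\mathbf x))=R\big(\boldsymbol\phi_1(x_1)+\dots+\boldsymbol\phi_D(x_D)\big)
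$$

for a polynomial $R$ in $Q$ variables. For a tuple $\boldsymbol\alpha=(\alpha^1,\dots,\alpha^D)$ of multi-indices in $\mathbb N_0^Q$, put

$$
b_{\boldsymbol\alpha}=\frac{(\partial^{\alpha^1+\dots+\alpha^D}R)(0)}{\alpha^1!\cdots\alpha^D!}.
$$

Only finitely many of these numbers are nonzero.

### A.2. Main theorem

**Theorem 1 (Tractable moments).** *Let $F$ be a polynomial KAN of any depth and let $h$ be a polynomial. Suppose that $\rho(\mathbf x)=\prod_d\rho_d(x_d)$ is a product of probability densities and that all positive integer powers of each leaf $\phi_{q,d}$ are $\rho_d$-integrable. Then $h\circ F$ is integrable, and*

$$
h(F(\mathbf x))=\sum_{\boldsymbol\alpha}b_{\boldsymbol\alpha}\prod_{d=1}^D\boldsymbol\phi_d(x_d)^{\alpha^d},
\qquad
\mathbb E[h(F(\mathbf x))]=\sum_{\boldsymbol\alpha}b_{\boldsymbol\alpha}\prod_{d=1}^D\mu_d^{(\alpha^d)} . \tag{A.1}
$$

*Thus $h\circ F$ is a finite decomposable sum–product expression. Its expectation is one evaluation of that expression, with each univariate factor replaced by its one-dimensional moment (4).*

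### A.3. Proof

The polynomial $(\mathbf v_1,\dots,\mathbf v_D)\mapsto R(\mathbf v_1+\dots+\mathbf v_D)$ equals its Taylor expansion at the origin, which is $\sum_{\boldsymbol\alpha}b_{\boldsymbol\alpha}\prod_d\mathbf v_d^{\alpha^d}$. Setting $\mathbf v_d=\boldsymbol\phi_d(x_d)$ gives the first identity. The factors in each product are independent, and they are integrable because $|\boldsymbol\phi_d^{\,\alpha}|\le\sum_q|\phi_{q,d}|^{|\alpha|}$. Each product is therefore integrable, with expectation equal to the product of the expectations. This gives the second identity. ∎

**Remark 1.** The terms of (A.1) are written in [3] as $c_m\prod_d\phi_{m,d}^{k_{m,d}}$. The correspondence is $m=\boldsymbol\alpha$, $\phi_{m,d}=\boldsymbol\phi_d^{\,\alpha^d}$ and $k_{m,d}=1$. For the mean of a two-block network, $R(\mathbf y)=\sum_q\Phi_q(y_q)$ has no mixed derivatives, so only powers of single leaves occur.

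In general the univariate factors must be allowed to combine several leaves of one coordinate, as they do in the variance recursion of [3]. For example, let $t$ be uniform on $[-1,1]$. The leaf pairs $(t,t)$ and $(t,-t)$ have the same individual moments, but their sums have second moments $4/3$ and $0$.

## Appendix B. Universal approximation with $2D+1$ branches

This appendix uses two standard facts. Polynomials are dense in $C([-1,1])$, and a real-analytic function on $\mathbb R^k$ that vanishes on a nonempty open set vanishes identically. All norms are supremum norms.

For $\mathbf c=(c_0,\dots,c_n)\in\mathbb R^{n+1}$ and $\mathbf j\in\{0,\dots,n\}^D$, define the *label*

$$
L_{\mathbf j}(\mathbf c)=\frac1D\sum_{d=1}^D\tanh(2^d c_{j_d})\in(-1,1).
$$

**Lemma 1 (Distinct labels).** *The vectors $\mathbf c$ whose labels are pairwise distinct are dense in $\mathbb R^{n+1}$.*

*Proof.* We have $\partial L_{\mathbf j}/\partial c_i\,(0)=D^{-1}\sum_{d:\,j_d=i}2^d$. By uniqueness of binary expansions, the gradient of $L_{\mathbf j}$ at $0$ determines $\mathbf j$. For $\mathbf j\ne\mathbf j'$, the analytic function $L_{\mathbf j}-L_{\mathbf j'}$ is therefore not identically zero, so it is nonzero on a dense open set. Intersect these finitely many sets. ∎

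**Definition 1 (Approximator set).** Let $\mathcal A_W$, $W\in\mathbb N$, be classes of inner networks whose union is dense in $C([0,1];\mathbb R^Q)$. As in [3], let $\mathbb T_{Q,P,W}$ consist of the functions (3) with $\boldsymbol\psi\in\mathcal A_W$, real $\lambda_{d,q}$, and polynomials $\Phi_q$ of degree at most $P$. Writing the $\Phi_q$ in the Chebyshev basis does not change this set.

**Theorem 2 (Universality).** *Let $D\ge1$ and $Q\ge2D+1$. Then $\bigcup_{P,W}\mathbb T_{Q,P,W}$ is dense in $C([0,1]^D)$. It remains dense under the restriction $\lambda_{d,q}=2^d$.*

**Remark 2.** Every integer $Q>(2+\sqrt2)D$ satisfies $Q\ge2D+1$. Since the approximants have rank one, the conclusion also holds for the larger diagonal, full-head and independent classes of [3].

*Proof.* For $\psi\in C([0,1])$, write $\xi[\psi](\mathbf x)=\frac1D\sum_d\tanh(2^d\psi(x_d))$. Let $\mathcal K$ be the set of functions

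$$
F=\sum_{q=1}^Q g_q\circ\xi[\psi_q],
\qquad \psi_q\in C([0,1]),\quad g_q\in C([-1,1]). \tag{B.1}
$$

Because $\tanh$ and the $g_q$ are uniformly continuous, $F$ depends continuously on the $\psi_q$ and $g_q$. Approximating $(\psi_q)_q$ by inner networks and the $g_q$ by polynomials shows that every $F\in\mathcal K$ is a uniform limit of the required networks. It therefore suffices to fix $f\in C([0,1]^D)$ and prove that

$$
\delta:=\inf_{F\in\mathcal K}\|f-F\|
$$

is zero. Take any $F$ as in (B.1). Put $r=f-F$, let $\omega$ be the modulus of continuity of $r$, and let $n\ge1$.

*Step 1 (staircases).* For each $q$, Lemma 1 gives a vector $\mathbf c^q$ with distinct labels and $|c_i^q-\psi_q(i/n)|<1/n$ for all $i$. Cut every interval $[i/n,(i+1)/n]$ into $Q$ equal pieces. On that interval, let $\psi_{q,n}$ equal $c_i^q$ before the $q$-th piece, pass linearly from $c_i^q$ to $c_{i+1}^q$ across it, and equal $c_{i+1}^q$ after it. Then $\psi_{q,n}$ is continuous. Since $\psi_q$ is uniformly continuous, $\psi_{q,n}\to\psi_q$ uniformly as $n\to\infty$.

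*Step 2 (correction).* The labels of $\mathbf c^q$ are distinct. Piecewise linear interpolation, constant beyond the extreme labels, therefore gives $u_{q,n}\in C([-1,1])$ with

$$
u_{q,n}\big(L_{\mathbf j}(\mathbf c^q)\big)=r(\mathbf j/n)\quad\text{for all }\mathbf j,
\qquad \|u_{q,n}\|\le\|r\|.
$$

Fix $\mathbf x$, and call $q$ *bad* if some coordinate $x_d$ lies in the interior of a $q$-th piece. Each coordinate makes at most one index bad, so at most $D$ indices are bad.

If $q$ is not bad, then for each $d$ we have $\psi_{q,n}(x_d)=c^q_{j_d}$ with $|x_d-j_d/n|\le1/n$. Hence $u_{q,n}(\xi[\psi_{q,n}](\mathbf x))=r(\mathbf j/n)$, which differs from $r(\mathbf x)$ by at most $\omega(1/n)$. If $q$ is bad, the difference is at most $2\|r\|$. Averaging over $q$ gives

$$
\Big\|r-\frac1Q\sum_{q=1}^Q u_{q,n}\circ\xi[\psi_{q,n}]\Big\|\le\frac{2D}{Q}\|r\|+\omega(1/n). \tag{B.2}
$$

*Step 3 (contraction).* The function $\sum_q(g_q+u_{q,n}/Q)\circ\xi[\psi_{q,n}]$ belongs to $\mathcal K$. Since $f=F+r$, inequality (B.2) yields

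$$
\delta\le\Big\|F-\sum_{q=1}^Q g_q\circ\xi[\psi_{q,n}]\Big\|+\frac{2D}{Q}\|f-F\|+\omega(1/n).
$$

Let $n\to\infty$ with $F$ fixed. The first term tends to zero by Step 1, because the $g_q$ do not depend on $n$. The last term also tends to zero. Thus $\delta\le(2D/Q)\|f-F\|$ for every $F\in\mathcal K$, and taking the infimum gives

$$
\delta\le\frac{2D}{Q}\,\delta .
$$

Since $\delta$ is finite and $2D<Q$, it follows that $\delta=0$. ∎
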